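# The Storage Cost of Sequential Logistic PCA on Worst-Case Streams: Linear up to Rank Two, Nearly Quadratic from Rank Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential logistic PCA reduces a stream of $P$-dimensional binary vectors while storing only a $P\times r$ loading matrix. We determine how much storage one pass needs in order to match the unconstrained batch optimum, for fixed rank $r$ and worst-case streams of polynomial length. For a sufficiently small fixed additive error per entry, the answer is $\Theta(P)$ bits if $r\le2$ and $P^{2\pm o(1)}$ bits if $r\ge3$. For a fixed relative error and $r\ge3$, it is $P^{r-1}$ bits up to polylogarithmic factors. The lower bounds are unconditional and apply to randomized algorithms with unlimited computation. The constant in the upper bound for $r\le2$ is not explicit, and the upper bounds for $r\ge3$ do not limit running time.

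## I. Introduction

Binary sensor states often arrive in streams that are too long to keep. Logistic PCA (LPCA) summarizes such data by a low-rank matrix of logits [2], [3]. Kang and Spanos [1] proposed a sequential version, SLPCA, which stores only the loadings. They bounded the gap between its regret function and the batch loss by a constant, observed that its loadings keep growing, and suggested that a redesigned algorithm might converge better.

We ask whether any algorithm with comparable storage can match batch LPCA on every stream. For ordinary PCA the answer is yes: $O(Pr/\varepsilon)$ words give relative error $\varepsilon$ in one pass [6]. For LPCA the answer changes at rank three. The table gives the storage in bits, for fixed $r$, fixed small $\varepsilon$, and streams of polynomial length.

| Rank | Additive error $\varepsilon$ per entry | Relative error $\varepsilon$ |
|---|---|---|
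| $r\le2$ | $\Theta(P)$ | at most $P^2\operatorname{polylog}P$ |
| $r\ge3$ | $P^{2\pm o(1)}$ | $P^{r-1}$ up to polylogarithmic factors |

Thus, from rank three on, every redesign of SLPCA that keeps the rank and uses near-linear storage has a constant gap on some stream.

The threshold has a geometric cause. A simplex in $\mathbb R^{r-1}$ fits inside its reflection through a point only after shrinking by a factor $r-1$. For $r\ge3$ we use this to force exponentially many scales on every accurate fit, so that single bits of the stream matter. For $r\le2$ we prove that all scales can be compressed into a bounded range.

Earlier analyses of online factorization, including categorical models, prove convergence to stationary points for stochastic data [4], [5]. Statistical guarantees for low-rank logistic models usually assume bounded logits [10], which we do not. The closest storage bounds we know concern logistic regression [8], [9]. There the adversary supplies real covariates, whereas here the input consists of bits and the algorithm chooses both factors. The quadratic bound for ordinary PCA in [7] concerns the accuracy of an eigenvector rather than the loss.

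Our additive lower bound uses Behrend's sphere construction [11], in the manner of induced-matching arguments for graph streams [12]. That sign patterns can force large spread goes back to [13], and Lemma 3 is a version of a rigidity theorem of Goaoc and Padrol [14]. The new difficulty is to force the geometry when the fit may sacrifice a constant fraction of the data.

Section II defines the model. Section III proves the upper bounds and the relative-error lower bound, and Section IV proves the additive lower bound. Section V concludes. Two longer proofs are in the appendices.

## II. Algorithm Framework

### A. Batch Logistic PCA

Let $x_1,\dots,x_N\in\{-1,1\}^P$ and $\varphi(\theta)=\log(1+e^{-\theta})$. For $V\in\mathbb R^{P\times r}$ with rows $v_j$, define

$$\ell(V,x)=\inf_{a\in\mathbb R^r}\frac1P\sum_{j=1}^P\varphi(x_j\langle a,v_j\rangle),\qquad L(V)=\frac1N\sum_{t=1}^N\ell(V,x_t),$$

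and let $L^*=\inf_VL(V)$. Taking $a=0$ shows that $\ell\le\log2$. If some score $a$ gives every entry the correct strict sign, then $\ell=0$. Otherwise $\ell\ge(\log2)/P$.

### B. Sequential Logistic PCA

**Definition 1.** A *one-pass algorithm with storage $S$* knows $N$ and $P$, reads the rows in order, retains at most $S$ bits between arrivals, and outputs $V\in\mathbb R^{P\times r}$. It may be randomized. It *achieves* a bound on $L(V)$ if the bound holds with probability at least $2/3$ on every stream.

The sequential loss $\widehat C_N$ of [1] evaluates the final loadings at particular scores, so it is at least $P\,L(V)$. Our lower bounds therefore apply to it.

The batch objective in [1] also has fixed quadratic penalties on both factors. These become negligible when every row is repeated $k\to\infty$ times: multiplying the loadings by $k^{1/4}$ and the scores by $k^{-1/4}$ makes them $O(\sqrt k)$. Our lower bounds are unaffected by such repetition.

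### C. Sampled Logistic PCA

All our upper bounds use the following scheme, with a surrogate for $\ell$ specified in each proof.

> **Algorithm 1: Sampled LPCA**
>
> 1. Set $k=n$, the sample size.
> 2. For $t=1,\dots,N$, draw $i\sim\mathrm{Binomial}(k,1/(N-t+1))$, store $x_t$ with multiplicity $i$, and set $k=k-i$.
> 3. Output loadings that minimize the surrogate loss on the sample, up to negligible error.

The stored multiset has the law of $n$ independent uniform draws from the stream.

## III. Storage Analysis

Constants in this section may depend on $r$ and $\varepsilon$.

### A. Ranks One and Two

**Lemma 1.** *For $r\le2$ and $\varepsilon>0$ there is a number $B$ such that every sign matrix, of any size, has scores and loadings in $[-B,B]^r$ with average loss at most $L^*+\varepsilon$.*

The proof is in Appendix A.

**Theorem 1.** *Let $r\le2$ and $\varepsilon>0$. One pass achieves $L(V)\le L^*+\varepsilon$ with $O(P+\log N)$ bits, using $O(P)$ operations per row and at the end. If $\varepsilon<1/10$, then $\Omega(P)$ bits are necessary.*

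*Proof.* By Lemma 1 and rounding, there is a finite set $\mathcal G\subset\mathbb R^r$, independent of $N$ and $P$, such that restricting scores and loadings to $\mathcal G$ costs at most $\varepsilon/2$. Use the restricted loss as the surrogate.

As a function of $x$, it is a minimum of $|\mathcal G|$ affine functions with bounded constant terms and coefficients $O(1/P)$. Such affine functions have Rademacher complexity $O(n^{-1/2})$. So do their minima, by contraction and the identity $2\min(f,g)=f+g-|f-g|$. Hence a constant sample size gives uniform error at most $\varepsilon/4$ with probability $2/3$. To minimize, enumerate the $|\mathcal G|^n$ choices of sample scores and optimize each column separately, as in exhaustive sampling [22].

For necessity, repeat one uniformly random row, so that $L^*=0$. A successful $V$ has a sign pattern within Hamming distance $0.15P$ of that row. It has only $O(P^r)$ sign patterns, so it succeeds on a $2^{-\Omega(P)}$ fraction of rows. ∎

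### B. Upper Bounds for Every Rank

**Lemma 2.** *For $0<\varepsilon<1/2$ there is a surrogate $\tilde\ell$ with $(1-\varepsilon)\ell\le\tilde\ell\le\ell$ and the following property. For $0<\nu,\delta\le1/2$, take*

$$n=O\big(\nu^{-1}[P\log P\log(1/\nu)+\log(1/\delta)]\big)$$

*samples. With probability $1-\delta$, the sample mean $\widehat E$ and the stream mean $E$ of $\tilde\ell(V,\cdot)$ satisfy $|\widehat E-E|\le\varepsilon(\widehat E+E+\nu)$ for all $V$.*

*Proof.* Replace $\varphi$ by a nonnegative convex piecewise linear minorant with $P^{O(1)}$ pieces and uniform error at most $\varepsilon/(2P)$. Since $\ell$ is zero or at least $(\log2)/P$, this gives the comparison.

The new infimum over $a$ is attained at a point determined by at most $r$ equations $\langle a,v_j\rangle=\pm\text{breakpoint}$, with any free coordinates set to zero. By Cramer's rule, the condition $\tilde\ell(V,x)\le y$ is a Boolean combination of $P^{O(r)}$ polynomial inequalities of degree $O(r)$ in $V$.

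A class defined by $s$ inequalities of degree $d$ in $k$ parameters has VC dimension $O(k\log(2ds))$ [16]; see [15] for a related use with low-rank matrices. Our pseudo-dimension is therefore $\Delta=O(P\log P)$. By [17], the stated deviation bound holds for a $[0,1]$-valued class after $O((\Delta\log(1/\nu)+\log(1/\delta))/(\varepsilon^2\nu))$ samples. ∎

**Theorem 2.** *Fix $r$ and $\varepsilon>0$. With unrestricted computation, one pass achieves*

1. *$L(V)\le L^*+\varepsilon$ with $O(P^2\log P+\log N)$ bits;*
2. *$L(V)\le(1+\varepsilon)L^*$ with $(P^2+P^{r-1})\operatorname{polylog}(NP)$ bits.*

*Proof.* It suffices to obtain errors $O(\varepsilon)$ for small $\varepsilon$. Part 1 follows from Lemma 2 with $\nu=1/2$.

For part 2, draw a sample for each $\nu=2^{-i}\ge1/(2NP)$, $i\ge1$, choosing $\delta$ so that all deviation bounds hold together with probability $2/3$. Keep a sample only while it differs from the strict sign pattern of a matrix of rank at most $r$ in at most $K=P^2\operatorname{polylog}(NP)$ entries.

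Such a multiset has a short description:

- The set of cells of the hyperplane arrangement of the loadings is determined by the signs of their minors. By Warren's bound [18], it takes $O(P\log P)$ bits.
- There are $O(P^{r-1})$ cells, and we record a multiplicity for each.
- We list the $K$ exceptional entries.

This gives the storage bound.

Let $\nu_*$ be the largest of our values with $\nu_*\le\max(L^*,1/(NP))$. Its sample has a fit with average loss $O(\nu_*)$, hence with $O(\nu_*nP)\le K$ sign errors. So that sample survives. Minimizing on the surviving sample with the smallest $\nu$ gives

$$L(V)\le(1+O(\varepsilon))L^*+O(\varepsilon)\nu_*.$$

Nonzero values of $L$ are at least $(\log2)/(NP)$. Thus $L(V)=0$ if $L^*=0$, and otherwise $\nu_*=O(L^*)$. ∎

### C. Lower Bound for Relative Error

**Theorem 3.** *Fix $r\ge3$ and $\Lambda\ge1$. Achieving $L(V)\le\Lambda L^*$ in one pass requires $\Omega(P^{r-1})$ bits, already for $N=O(P^r)$.*

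*Proof.* Put $d=r-1$. Regard loadings as affine functions of $y\in\mathbb R^d$. For small $\gamma>0$ and offsets $\alpha_{i,k}\in\{0,\gamma\}$, consider

$$1,\qquad y_i-k-\alpha_{i,k}\ \ (i\le d,\ k\le n),\qquad k+(d-\tfrac12)\gamma-\sum_iy_i\ \ (k\le dn).$$

Take $n=\Theta(P)$ and pad with duplicate columns. Near a grid point $p\in[n]^d$, exactly $r$ of these functions are small, and the others have signs determined by $p$. Let $x(p,\sigma)$ be the row with those signs and with $\sigma\in\{\pm1\}^r$ on the small functions.

The small functions sum to $(d-\frac12)\gamma-\sum_i\alpha_{i,p_i}$. Hence every mixed pattern $\sigma$ is realized near $p$. The all-plus pattern is realized if this sum is positive, and the all-minus pattern if it is negative.

Alice holds $U\subset[n]^d$. She inserts $x(p,+)$ with multiplicity $\lfloor\Lambda P\rfloor+1$ for each $p\in U$, and sends the state to Bob, who holds $p_*$. He inserts each mixed row $x(p_*,\sigma)$ with the same multiplicity, and $x(p_*,-)$ once. Alice pads her part to a fixed length with any mixed row.

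Zero offsets fit everything except the last row, so the optimal total loss is at most $P\log2$. A successful output therefore has zero loss on all the heavily repeated rows.

If $p_*\notin U$, setting only the offsets $\alpha_{i,(p_*)_i}$ to $\gamma$ fits every row. The output then has zero loss on the last row too. If $p_*\in U$, it cannot. Otherwise, using the constant column and negated scores, $r+1$ vectors in $\mathbb R^r$ would realize all $2^{r+1}$ strict sign patterns, contradicting their linear dependence.

Bob thus learns whether $p_*\in U$. This is the index problem, whose randomized one-way complexity is $\Omega(n^d)$ [19]. ∎

## IV. Lower Bound for Additive Error

Fix $r\ge3$. We identify a row with its score vector and a column with its loading vector. A change of basis acts dually on rows and columns, so it preserves logits.

**Lemma 3.** *For every $\zeta>0$ there are finite sets of* frame rows *and* frame columns *in $\mathbb R^r$, with nonzero mutual inner products, such that any other realization of their signs has the following property after a change of basis. If a row has the same strict signs on the new frame columns as a vector $a$ has on the original ones, its angle with $a$ is at most $\zeta$. The same holds with rows and columns exchanged.*

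The proof is in Appendix B.

We choose $\zeta$ small in terms of $r$. We then choose, in order, a small $\omega$ with $1/\omega$ an integer, a large size $m$, and a small $\rho$. Unless indicated otherwise, the constants $c$, $C$ and $O(\cdot)$ depend only on $r$.

### A. The Hard Stream

Fix an integer $D\ge3$ and let $n$ be large. Put

$$T=[Dn]^D,\qquad J=[(D+1)n]^D,\qquad m=|J|<3|T|.$$

By pigeonhole, there is a set $Q\subset[n]^D$ of at least $n^{D-2}/D$ vectors of equal length. Alice holds independent bits $M_{t,q}$, for $t\in T$ and $q\in Q$, each equal to one with probability $\omega^2$. Bob holds one $q\in Q$.

Bob orders the disjoint union of $J$ and $T$ by increasing key, breaking ties arbitrarily. The key of $j\in J$ is $\langle q,j\rangle$, and the key of $t\in T$ is $\langle q,t+q\rangle-\frac12$. Since $\langle q,q'\rangle\le|q|^2-1$ for $q'\ne q$,

$$t+q'\prec t\prec t+q\qquad(q'\in Q\setminus\{q\}),\tag{1}$$

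where the sums are elements of $J$. Assign scales $\rho,\rho^3,\rho^9,\dots$ in this order, and call them $\rho_j$ and $\rho_t$. Let $\rho_*$ be the cube of the last scale.

Let $w_1,\dots,w_r\in\mathbb R^{r-1}$ be the unit vertices of a regular simplex, so that $\sum_lw_l=0$. Choose a unit vector $y_0\perp w_1$ that is orthogonal to no other $w_l$. The *design vectors* are as follows.

| Level | Rows | Columns |
|---|---|---|
| 0 | frame rows; *probes* $(1,\pm\rho_jw_l/2)$ | frame columns; $h'=(1,0)$; $g_l=(\rho_*^3,-w_l)$ for $l\ge2$; *selectors* $s_t=(\rho_t^2,\ w_1-2\rho_ty_0)$ |
| 4 | | $h=(1,0)$ |
| 6 | $b=(1,0)$; $b'=(1,w_1)$ | |
| 8 | $u_t=(1,\ \rho_ty_0+\rho_t^2w_1)$ | *walls* $v^\pm_{j,l}=(\rho_j,\mp w_l)$ |
| 12 | $z=(1,-\rho_*w_1)$; $z'=(1,w_1)$ | $f=(0,w_1)$ |

The walls of $j$ bound two opposite simplices around $b$. Also $\langle u_{t'},s_t\rangle=(\rho_t-\rho_{t'})^2$, so $s_t$ singles out $u_t$. As $\rho\to0$, the vectors outside the frame have finitely many limiting directions. Rotate the frame so that none of its vectors is orthogonal to any of these.

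*Weights.* A vector of level $i$ has weight $\omega^i$, divided by $m$ if it is indexed by $t$ or $j$. Each of $b,h,z,h'$ is split into $\omega^{-8}$ numbered copies that share its weight equally. The weight of an entry is the product of its row and column weights.

*Bob's rows.* Bob supplies all rows except the $u_t$. Their labels are the signs of the design inner products, with zero read as $-1$. The labels are reversed on:

- the entry $(b',f)$;
- the entries between $z'$ and the walls;
- equally numbered copies of $(b,h)$, and of $(z,h')$.

*Alice's rows.* Off the walls, $u_t$ has its design signs, including $-1$ on $s_t$. If $j=t+q'$ with $M_{t,q'}=1$, then $u_t$ has label $-1$ on all $2r$ walls of $j$. On any other wall $v^\pm_{j,l}$, it has the sign of $\mp\langle w_l,\rho_ty_0+\rho_t^2w_1\rangle$. This is the design sign whenever $t\prec j$. For small $\rho$, none of Alice's labels depends on $q$.

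To obtain an unweighted matrix, repeat each row and column $m\omega^{-20}$ times its weight. For fixed $\omega$, both $N$ and $P$ are of order $m$. Intermediate values of $P$ are reached by adding $o(m)$ duplicates of a frame column. The average loss and the weighted loss differ by a bounded factor.

### B. Analysis of the Fits

**Lemma 4.** *If $\sum_tM_{t,q}\le2\omega^2|T|$, some fit has weighted loss $O(\omega^{16}\log(1/\omega))$.*

*Proof.* Put $R=20\log(1/\omega)$. Call $j$ *marked* if $j=t+q$ with $M_{t,q}=1$. Multiply the design vectors by the following factors:

- $R$ for $b,b',u_t$, and $R\rho_*$ for $z,z'$;
- $1$ for $h,f$ and the marked walls;
- $1/\rho_j$ for the other walls, and $1/\rho_*$ for $h'$;
- an arbitrarily large factor for all remaining vectors.

Entries involving a vector of the last group have negligible loss, except for the entries $(u_t,s_t)$. These cost $O(1/m)$ in total.

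By (1), an entry between $u_t$ and an unmarked wall has the correct sign if $t\prec j$. If $j\prec t$, or if the wall is marked, its magnitude is at most $2R$. The other entries whose levels sum to at least $16$ have magnitude $O(R)$. Together these entries cost $O(\omega^{16}R)$.

Marked walls cost $O(\omega^{14}\omega^2)$ against $b$ and $b'$. The reversed copies cost $O(\omega^{18}R)$. Every other entry has the correct sign and magnitude at least $R$. ∎

Given any fit of the repeated matrix, choose one copy of each row and column uniformly at random. Use a common random number for $b,h$, and an independent common number for $z,h'$. Give the chosen copies their full weights, but multiply the weights of the entries $(b,h)$ and $(z,h')$ by $\omega^8$. The expected loss of this *reduced fit* is at most the original weighted loss.

Call the reduced fit *accurate* if its loss is at most $\omega^{15}$. From now on, vector symbols denote the vectors of an accurate fit. The *margin* of an entry is its label times its logit. Every entry has weight at least $\omega^C/m^2$, so

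$$\text{every margin is at least }-\omega^{-C}m^2.\tag{2}$$

Among unindexed vectors, every unreversed entry with level sum at most $12$ has margin at least one. Lemma 3 therefore applies to all these vectors. After a further small rotation and a rescaling, $b=(1,0)$ exactly, and their directions are within $2\zeta$ of the limiting design directions.

Each of the three reversed unindexed entries is then wrong by a constant times the product of its norms. Hence $|h|$, $|b'||f|$ and $|z||h'|$ are at most $\omega^{-C}$. Since $|b'||h|\ge1$ and $|z'||h'|\ge1$,

$$|h|,\ |f|\le\omega^{-C},\qquad |z|\le\omega^{-C}|z'|.\tag{3}$$

We define three kinds of *regular* objects by requiring margins of at least one.

- An index $j$ is regular if its walls have such margins on $b$ and the frame rows, and its probes have them on $f$ and the frame columns.
- A selector is regular if it has them on $b$, $z$ and the frame rows.
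- A row $u_t$ is regular if it has them on $h$ and the frame columns.

By the weights, there are $O(\omega)m$ irregular indices, and $O(\omega^3)m$ irregular selectors and rows.

Let $v$ be a wall of a regular index, a regular selector, or one of the $g_l$. For a row $a=a_0(1,y)$ we can write

$$\langle a,v\rangle=a_0\langle b,v\rangle\Big(1-\frac{\langle n_v,y\rangle}{\delta(v)}\Big).\tag{4}$$

Here $\langle b,v\rangle\ge1$ and $0<\delta(v)=O(\zeta)$. The unit normal $n_v$ is within $O(\zeta)$ of $\pm w_l$ for $v^\pm_{j,l}$, of $-w_1$ for a selector, and of $w_l$ for $g_l$.

We use two facts about vectors $n_l=w_l+O(\zeta)$, and their mirror images. In them the constants do not depend on $\zeta$.

**(G1)** For every $y$, $\max_l\langle n_l,y\rangle\ge c|y|$ and $\min_l\langle n_l,y\rangle\le-c|y|$.

**(G2)** If $\langle n_k,y\rangle\ge0$ for all $k\ne l$, and $n'=-w_l+O(\zeta)$, then $\langle n',y\rangle\ge(1-O(\zeta))\sum_{k\ne l}\langle n_k,y\rangle$.

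The first holds because the origin is interior to the simplex. For the second, $|y|$ is at most a constant times the sum, and $n'-\sum_{k\ne l}n_k=O(\zeta)$.

Call an entry of a probe $p_0(1,y)$ *broken* if its margin is at most $-\zeta p_0$. Let $j'\prec j''$ be regular. Let $v$ be a wall of a regular index preceding $j'$, or a regular selector preceding $j'$, with normal near $\pm w_l$. The probe designed at $\pm\rho_{j'}w_l/2$ has label $+1$ on $v$ and $-1$ on $v^\mp_{j'',k}$ for all $k\ne l$. If none of these entries is broken, (4) and (G2) give

$$\delta(v)\ge0.9\sum_{k\ne l}\delta(v^\mp_{j'',k}).\tag{5}$$

Put $\sigma_j^\pm=\sum_l\delta(v^\pm_{j,l})$ and $\sigma_j=\max(\sigma_j^+,\sigma_j^-)\le1$. Suppose $j\prec j'\prec j''$ are regular and no entry between the probes of $j'$ and the walls of $j,j''$ is broken. Summing (5) over $l$ gives

$$\sigma_j^\pm\ge0.9(r-1)\,\sigma^\mp_{j''}\ge1.8\,\sigma^\mp_{j''}.\tag{6}$$

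The next lemma shows that this contraction enforces itself: the smaller the simplices become, the more it costs to violate it.

**Lemma 5.** *Call $j$* deep *if it is regular, $\sigma_j\le m^{-6}$, and none of its probes has a broken entry. In an accurate fit, all but $O(\omega)m$ indices are deep.*

*Proof.* For regular $j'$, let $Y$ be the largest $|y|$ among its probes $p_0(1,y)$. The affine function $\langle(1,y),f\rangle$ takes both signs on their positions, so its magnitude there is at most $2|f|Y$. Their margins on $f$ and (3) give $p_0\ge\omega^C/Y$.

Suppose $j\prec j'$ is regular and $\sigma_j\le\tau$. For a large constant $C_0$, there are two cases.

1. If $Y\ge C_0\tau$, then by (G1) and (4) the farthest probe has margin at most $-\omega^C/\tau$ on some wall of $j$.
2. If $Y<C_0\tau$, every broken entry of a probe of $j'$ has margin at most $-\omega^C/\tau$.

Let $m_i$ count the regular indices with $1.5^{-i-1}<\sigma_j\le1.5^{-i}$. Every triple in this class violates (6) for at least one sign. In both cases, some pair in the triple therefore carries a probe–wall entry with margin at most $-\omega^C1.5^i$. If $m_i\ge3$, double counting gives at least $m_i(m_i-1)/6$ such pairs.

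Each such entry has loss at least $\max(\log2,\omega^C1.5^i)$. The unweighted losses of all probe–wall entries sum to at most $\omega^7m^2$. Consequently,

$$m_i\le2+C\omega^3m\min\{1,(\omega^C1.5^i)^{-1/2}\}.$$

Summing over $i=O(\log m)$ shows that only $O(\log m+\omega^3m\log(1/\omega))$ regular indices have $\sigma_j>m^{-6}$.

Finally, let $j$ be the first remaining regular index and take $\tau=m^{-6}$. For every later regular $j'$, inequality (2) excludes case 1, and it excludes broken entries in case 2. ∎

**Lemma 6.** *From the loadings and Bob's scores in an accurate fit, one can construct a set $U\subset T$ of size $O(\omega)m$ that contains all but $O(\omega^3)m$ of the indices $t$ with $M_{t,q}=1$.*

*Proof.* Put $t$ outside $U$ if $s_t$ is regular, $t+q$ is deep, and at least $100\log m$ deep indices lie between $t$ and $t+q$. Given the first two conditions, the third fails only when $t+q$ is among the first $O(\log m)$ deep indices with its key. There are at most $D(D+1)n^2=o(m/\log m)$ keys in $J$. So $|U|=O(\omega)m$.

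We first show that selectors are large at $b$. A deep wall has norm at least $m^6$. Its reversed entry with $z'$, together with (2) and (3), gives $|z|\le\omega^{-C}m^{-4}$. Write $z=z_0(1,y)$. Its logits on the $g_l$ are negative, so (4) and (G2) give $\langle n_{s_t},y\rangle\ge0$ for every regular selector. Thus $1\le\langle z,s_t\rangle\le z_0\langle b,s_t\rangle$, and

$$\langle b,s_t\rangle\ge\omega^Cm^4.\tag{7}$$

Now let $t\notin U$, and let $j_1\prec j_2\prec\cdots$ be the deep indices following $t$. Apply (5) with the probes of $j_1$, and then with those of $j_3$. This gives

$$\delta(s_t)\ge0.9\sum_{l\ne1}\delta(v^+_{j_2,l})\ge0.81\,\sigma^-_{j_4}.$$

Iterating (6) up to $t+q$ yields $\delta(s_t)\ge m^4\sigma^\pm_{t+q}$ for at least one sign.

Suppose $u_t=a_0(1,y)$ is regular. Its margin on $h$ gives $a_0\ge\omega^C$. Its label on $s_t$ is $-1$, so (2), (4) and (7) force $|y|\ge\delta(s_t)/2$. By (G1) and (4), its logit on some wall of $t+q$ is then at least $\omega^Cm^4$. By (2), the label there is $+1$, so $M_{t,q}=0$.

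Hence $M_{t,q}=1$ implies that $t\in U$ or that $u_t$ is irregular. ∎

**Theorem 4.** *For every $r\ge3$ and $\Lambda\ge1$ there is $\varepsilon_0>0$ such that achieving*

$$L(V)\le\Lambda L^*+\varepsilon_0$$

*in one pass requires $P^{2-o(1)}$ bits, already for $N=O(P)$.*

*Proof.* Choose $\omega$ small in terms of $r$ and $\Lambda$, and put $\varepsilon_0=\omega^{16}$. Alice runs the algorithm on her rows and sends its state. Bob adds his rows, obtains $V$, and chooses nearly optimal scores for his own rows. For the analysis, give Alice's rows nearly optimal scores as well.

With probability $1-o(1)$, the sum $\sum_tM_{t,q}$ lies between $0.9\omega^2|T|$ and $2\omega^2|T|$. If the algorithm also succeeds, Lemma 4 bounds the weighted loss by $O(\Lambda\omega^{16}\log(1/\omega))\le\omega^{15}/10$. By Markov's inequality, Bob's random reduction is then accurate with probability at least $0.9$.

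By Lemma 6, with probability at least $1/2$ he obtains a set $U$ satisfying

$$|U|\le|T|/10,\qquad\sum_{t\in U}M_{t,q}\ge\omega^2|T|/2.$$

If $U$ were independent of $M_{\cdot,q}$, this event would have probability $e^{-\Omega(\omega^2m)}$ by Chernoff's bound. By data processing for relative entropy, the state therefore has mutual information $\Omega(\omega^2m)$ with $M_{\cdot,q}$, conditionally on the algorithm's random bits.

This holds for every $q$. The state does not depend on $q$, and the blocks $M_{\cdot,q}$ are independent. Their mutual informations with the state thus sum to at most $S$, so

$$S=\Omega(\omega^2m|Q|)=\Omega_{\omega,D}(P^{2-2/D}).$$

The constant $\varepsilon_0$ does not depend on $D$, which was arbitrary. ∎

## V. Conclusion

On worst-case streams, one-pass LPCA can approach the unconstrained batch optimum to every fixed additive accuracy with near-linear storage exactly when the rank is at most two. From rank three on, a constant gap persists until the storage is nearly quadratic, and relative accuracy raises the exponent to $r-1$.

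Our lower bounds use an adversarial order and an output of rank $r$. They do not address independent samples or outputs of larger rank. An explicit bound in Lemma 1, and the exact exponent for relative error in ranks one and two, are left open.

## Appendix A: Proof of Lemma 1

For $x,x'\ge0$ put $\kappa(x',x)=(x'-x)_++(e^{-x'}-e^{-x})_+$, allowing $x=\infty$. For $x\ge0$, the function $\varphi(-x)$ is increasing and 1-Lipschitz in $x$, while $\varphi(x)$ is increasing and 1-Lipschitz in $e^{-x}$. Therefore

$$\varphi\Big(\pm\sum_ix_i'\Big)\le\varphi\Big(\pm\sum_ix_i\Big)+\sum_i\kappa(x_i',x_i).\tag{8}$$

We use ultraproducts of finite probability spaces with their Loeb measures, and write $\operatorname{st}$ for the standard part. We need three standard facts [20].

- Fubini's theorem holds on the ultraproduct of the product spaces.
- A bounded measurable function is almost everywhere the standard part of a bounded internal function.
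- The integral of that standard part is the standard part of the internal average.

The next lemma compresses a line while approximately respecting finitely many shifts. Its decomposition by scales resembles that of [21].

**Lemma 7.** *Let $\mu$ be the Loeb measure of an ultraproduct of finitely supported distributions on $\mathbb R$. Let $d\in{}^*\mathbb R^k$, let $\mathcal N\subset\mathbb R^k$ be finite, and let $\delta>0$. There are $d'\in\mathbb R^k$, a set $G$ with $\mu(G)\ge1-\delta$, and a bounded measurable $\psi:G\to\mathbb R$ such that:*

*(a) $0\le\psi(u)-\psi(v)\le\operatorname{st}(u-v)$ for all $u\ge v$ in $G$;*

*(b) for each $n\in\mathcal N$, the integral of $\kappa(e^{\Delta'},\operatorname{st}e^\Delta)$ over $G\times G$ is at most $\delta$, where*

$$\Delta=u-v+\langle n,d\rangle,\qquad\Delta'=\psi(u)-\psi(v)+\langle n,d'\rangle.$$

*Proof.* We use induction on $k$. If $d$ is finite, which includes $k=0$, put $\lambda=1$. Otherwise let $w=\operatorname{st}(d/|d|)$ and write $d=\lambda w+\bar d$ with $\bar d\perp w$. Then $\lambda$ is infinite and $\bar d/\lambda$ is infinitesimal.

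Put $u,v$ in the same *class* if $(u-v)/\lambda$ is finite. Only countably many classes have positive measure. Discarding arbitrarily small measure, retain finitely many of these, together with all null classes. In each retained positive class, choose a center $u_0$, put $\xi(u)=\operatorname{st}((u-u_0)/\lambda)$, and discard a small tail so that $\xi$ is bounded. Set $\xi=0$ on null classes.

Let $F(u)$ be the measure below the class of $u$, plus half the measure of that class. It is monotone, hence measurable. Almost every pair of points spans a closed interval of positive measure. Thus almost every pair either has $F(u)\ne F(v)$ or lies in one positive class.

We will take $\psi=KF+\psi_0$, where $\psi_0$ is bounded and vanishes on null classes, and $K$ is chosen last. Large $K$ gives (a) between distinct classes. If $F(u)\ne F(v)$, then $\Delta$ is infinite with the sign of $F(u)-F(v)$. The contribution of these pairs to (b) tends to zero as $K\to\infty$, by dominated convergence. It remains to treat pairs in one positive class.

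If $d$ is finite, take $\psi_0=\xi$ and $d'=\operatorname{st}d$. Then (a) holds and $\Delta'=\operatorname{st}\Delta$.

If $d$ is infinite, consider the atoms of the law of $\xi$ in each retained positive class. Keep finitely many. Discard the other atoms and small punctured neighborhoods of the kept ones, again losing arbitrarily small measure.

On the kept atoms put $\bar u=u-u_0-\lambda\xi(u)$. This extends to an internal function, because there are finitely many of them. Apply the induction hypothesis to its law and to $\bar d\in{}^*(w^\perp)$. This gives $\bar\psi$, a vector $\bar d'\perp w$, and one more small set to discard. Put

$$\psi_0(u)=K'\xi(u)+\bar\psi(\bar u),\qquad d'=K'w+\bar d',$$

where $\bar\psi(\bar u)$ is read as zero off the kept atoms. Large $K'$ gives (a), because each atom is separated from the other retained values of $\xi$.

For (b), let $E=\xi(u)-\xi(v)+\langle n,w\rangle$. If $E\ne0$, then $\Delta$ is infinite with the sign of $E$, and the contribution vanishes as $K'\to\infty$. By Fubini's theorem, almost every pair with $E=0$ has both points at atoms. For such pairs,

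$$\Delta=\bar u-\bar v+\langle n,\bar d\rangle,\qquad\Delta'=\bar\psi(\bar u)-\bar\psi(\bar v)+\langle n,\bar d'\rangle,$$

and the induction hypothesis applies. ∎

*Proof of Lemma 1.* Suppose there are counterexamples for $B=1,2,\dots$. Fix $\eta\ll\varepsilon$ and take a fit of each with loss at most $L^*+\eta$. We treat $r=2$ first.

*Step 1: positive coordinates.* After a small perturbation, and sign changes of rows and columns in both the fit and the data, the scores are positive multiples of $(1,p_t)$ and the loadings are positive multiples of $(q_j,-1)$. We may assume that all $p_t,q_j$ are distinct.

Choose $z_0<\dots<z_H$, with $H=O(1/\eta)$, enclosing and avoiding these numbers. Do so such that each interval contains at most an $\eta$ fraction of the rows, or contains no column. At most an $\eta$ fraction of entries then have their row and column in the same interval. Put $g_i=z_i-z_{i-1}$.

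A score in interval $i$ is $\alpha^-(1,z_{i-1})+\alpha^+(1,z_i)$ with positive coefficients. Define coefficients $\beta^\pm$ for loadings in the same way. A logit between different intervals is a sum of distinct monomials $\alpha^\pm\beta^\pm g_i$, times a sign. The sign and the list of monomials depend only on the two intervals. Within interval $i$, the logit is

$$g_i(\alpha^-\beta^+-\alpha^+\beta^-).\tag{9}$$

*Step 2: one free parameter per vector.* The function

$$\Phi(\alpha)=\frac1P\sum_{j,i,\pm}\big(1-\exp(-\alpha\beta_j^\pm g_i)\big)$$

is continuous, strictly increasing and at most $2H$. Call $\alpha>0$ *special* if $\Phi(\alpha)$ is a multiple of $\eta$. Shrink each score until one of its coefficients is special, or until it vanishes.

At each coefficient, $\Phi$ falls by at most $\eta$. By (8), entries between different intervals add at most $2\eta$ to the average loss. Shrinking adds at most $\log2$ to the loss of any entry, so the remaining entries add at most $\eta$. If all scores have vanished, the zero fit suffices. Otherwise repeat this step for the loadings.

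Every nonzero vector now has coefficients $(s,se^u)$ or $(se^{-u},s)$, with $s$ special. Let $d$ list the logarithms of the special values and of the gaps $g_i$. Its length is bounded in terms of $\eta$. Every monomial has the form

$$\exp(\iota u_t+\iota'u_j+\langle n,d\rangle),\qquad\iota,\iota'\in\{-1,0,1\},$$

where $n$ ranges over a fixed finite set.

*Step 3: compression.* Pass to the ultraproduct. Apply Lemma 7 to the equal mixture of the laws of $u_t,-u_t,u_j,-u_j$ and $0$, taking $u=0$ for zero vectors.

Replace $G$ by $G\cap(-G)$ and $\psi$ by its odd part. This preserves (a). It at most doubles the errors, because the mixture is symmetric and $\kappa(e^{\Delta'},x)$ is quasiconvex in $\Delta'$. For small $\delta$ we have $0\in G$ and $\psi(0)=0$.

Set vectors with $u\notin G$ to zero, at cost $O(\delta)$. In all other vectors replace $u$ by $\psi(u)$. Replace the special values and gaps by the exponentials of the entries of $d'$, and put $z_0=0$. The resulting factors are bounded by a real constant. By (8) and (b), entries between different intervals add $O_\eta(\delta)$ to the loss.

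The logit (9) has the sign of $u_j-u_t$ and magnitude $x(1-e^{-|u_t-u_j|})$, where $x$ is its larger monomial. By (a), its sign does not reverse and its magnitude increases by at most $(x'-x)_+$, up to infinitesimals. Its loss therefore increases by at most $\log2+\kappa(x',x)$. These entries add at most $\eta+O_\eta(\delta)$.

Choose $\delta$ small and replace the new factors by bounded internal representatives. The positive part of each entry's increase in loss is bounded by a real constant, so the integral estimates also bound the internal average. We obtain bounded internal factors with loss at most $L^*+O(\eta)$. By Łoś's theorem, one bound $B$ works for infinitely many of the counterexamples, a contradiction.

For $r=1$, every logit is, after perturbation and sign changes, a single monomial $e^{u_t+u_j}$. Step 3 applies directly. ∎

## Appendix B: Proof of Lemma 3

Choose rows $\alpha_0,\alpha_1,\dots$ and columns $\beta_1,\beta_2,\dots$ with dense directions and no orthogonal row–column pair. Take $\alpha_1,\dots,\alpha_r$ to be the standard basis, $\alpha_0$ their sum, and every $r$ columns independent. The $k$th candidate frame consists of the first $k$ columns, the first $k$ rows, and further rows of the sequence meeting every cell of the arrangement of those columns.

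Suppose every candidate fails, with realization $\tilde\alpha_i,\tilde\beta_j$ depending on $k$. General position maximizes the number of cells. The two column arrangements therefore have the same sign vectors. In particular, every $r$ of the $\tilde\beta_j$ are independent.

For large $k$, all sign patterns on $\alpha_0,\dots,\alpha_r$ except $\pm(-,+,\dots,+)$ occur among the columns. Hence $\tilde\alpha_1,\dots,\tilde\alpha_r$ form a basis in which $\tilde\alpha_0$ has positive coordinates. Change basis so that $\tilde\alpha_i$ is a positive multiple of $\alpha_i$ for $0\le i\le r$.

For $x\ne0$, choose a cell of the new arrangement whose closure contains $x$. Let $\pi_k(x)$ be a unit vector in the corresponding original cell, with $\pi_k(-x)=-\pi_k(x)$. Along a subsequence, $\pi_k(x)$ converges to some $\pi(x)$ for every rational $x\ne0$. Let $Z$ be the set of such $x$ with $\pi(x)=x/|x|$. The original cells shrink to rays, so $\alpha_0,\dots,\alpha_r\in Z$.

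Suppose $y_1,\dots,y_i\in Z$ are independent and a rational $x\ne0$ lies in their cone. Then $\pi(x)$ lies in that cone. Otherwise some $r$ columns $\beta_j$ would be positive on every $y$ and negative on $\pi(x)$. For large $k$, their counterparts would be nonnegative on every $y$ and nonpositive on $x$. This would make $x$ orthogonal to $r$ independent vectors.

Since $Z=-Z$, it follows that $Z$ contains every rational vector spanning the intersection of two subspaces spanned by elements of $Z$. For $r\ge3$, von Staudt's constructions generate every rational projective point from a projective frame by such intersections (see [14, Section 3] for the constructions). So $Z$ contains every nonzero rational vector.

Any limiting direction of $\tilde\beta_j$ is now nonnegative on every rational $x$ with $\langle x,\beta_j\rangle>0$. It is therefore the direction of $\beta_j$. By density of the columns, the direction of each $\tilde\alpha_i$ also converges to that of $\alpha_i$.

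Finally, take a convergent subsequence of the normalized pairs of vectors witnessing failure. Its limit is a pair at angle at least $\zeta$ that no $\beta_j$ strictly separates, or, for a pair of columns, that no $\alpha_i$ strictly separates. This contradicts density. ∎

## References

[1] Z. Kang and C. J. Spanos, "Sequential logistic principal component analysis (SLPCA): Dimensional reduction in streaming multivariate binary-state system," arXiv:1407.4430, 2014.

[2] M. Collins, S. Dasgupta and R. E. Schapire, "A generalization of principal components analysis to the exponential family," *NIPS*, 2001.

[3] A. I. Schein, L. K. Saul and L. H. Ungar, "A generalized linear model for principal component analysis of binary data," *AISTATS*, 2003.

[4] J. Mairal, F. Bach, J. Ponce and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, 2010.

[5] Y. Shen, M. Mardani and G. B. Giannakis, "Online categorical subspace learning for sketching big data with misses," arXiv:1609.08235, 2016.

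[6] M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, "Frequent directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, 2016.

[7] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332, 2024.

[8] A. Munteanu, C. Schwiegelshohn, C. Sohler and D. P. Woodruff, "On coresets for logistic regression," arXiv:1805.08571, 2018.

[9] G. Dexter, P. Drineas and R. Khanna, "The space complexity of approximating logistic loss," arXiv:2412.02639, 2024.

[10] M. A. Davenport, Y. Plan, E. van den Berg and M. Wootters, "1-bit matrix completion," *Information and Inference*, 2014.

[11] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, 1946.

[12] A. Goel, M. Kapralov and S. Khanna, "On the communication and streaming complexity of maximum bipartite matching," *SODA*, 2012.

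[13] J. E. Goodman, R. Pollack and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *J. Amer. Math. Soc.*, 1990.

[14] X. Goaoc and A. Padrol, "An asymptotic rigidity property from the realizability of chirotope extensions," arXiv:2505.14189, 2025.

[15] N. Srebro, N. Alon and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," *NIPS*, 2004.

[16] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[17] Y. Li, P. M. Long and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, 2001.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[19] I. Kremer, N. Nisan and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, 1999.

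[20] G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, 2012.

[21] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, 1987.

[22] S. Arora, D. Karger and M. Karpinski, "Polynomial time approximation schemes for dense instances of NP-hard problems," *STOC*, 1995.
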